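# A Sharp Memory Threshold for Persistent Obedience in Repeated Non-atomic Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner observes an i.i.d. network state and privately recommends routes to all the agents of a non-atomic routing game. The agents follow as long as a public rating is non-positive. The rating is their aggregate regret against the best fixed routes, discounted by a factor $\lambda$. We ask when a planner who starts from a negative rating can retain obedience while sustaining anything other than the full-information Wardrop equilibrium. On every network with continuous, strictly increasing latencies, a fixed signal never can, and an adaptive planner can if and only if $\lambda>e^{-G}$. Here $G$ is an explicit Kelly growth rate. With two states, it is the product of the two prior probabilities and the Hilbert distance between the two equilibria. For affine latencies with interior equilibria, we characterize when the planner can lower the social cost. Under further non-degeneracy conditions, the optimal cost exceeds that of the best coarsely obedient static signal by $\Theta((1-\lambda)^{2/3})$. On parallel links with interior equilibria, there is also a threshold when regret is conditioned on the recommended route.

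## I. Introduction

A navigation platform usually knows more about the state of a road network than the drivers do. Information design asks how it can use this advantage to reduce congestion through recommendations alone. In the one-shot theory, the only restriction on the platform is the obedience constraint [2], [3]. Drivers, however, meet the platform every day, and they judge it by its record.

Zhu and Savla [1] asked whether the static constraint is enough to keep agents obedient in such a repeated setting. They pool the agents' regrets into a public rating, which determines how many agents ignore their recommendation. Experiments support a strong link between a displayed rating and compliance [4]. The main theorem of [1] is that, on parallel networks, an obedient signal is asymptotically followed when the rating averages the entire past. A simulation there suggests that the conclusion survives when old reviews are discounted.

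We show that discounting changes the answer, and we determine what replaces it. In our model all the agents receive recommendations, the rating compares the recommendations with the best fixed routes, and the planner may adapt to the history. Recommending the full-information Wardrop equilibrium never creates regret. The question is whether anything else can last.

Our main result, Theorem 1, gives an explicit critical discount factor $\lambda^*$ for every network with continuous, strictly increasing latencies. For $\lambda\le\lambda^*$, every policy whose average disobedience vanishes reproduces full information in the long run. For $\lambda>\lambda^*$, an arbitrarily small initial goodwill lets the planner depart from full information forever, with no disobedience in any round. The value of $\lambda^*$ depends only on the prior and on the position of the equilibria in the polytope of flows.

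Three further results complete the picture. For affine latencies with interior equilibria, Theorem 2 gives a necessary and sufficient condition for lowering the social cost. In the same setting, and under non-degeneracy conditions, Theorem 3 shows that the static optimum is approached at the exact order $(1-\lambda)^{2/3}$. Theorem 4 establishes a threshold for the conditional regrets of Hart and Mas-Colell [5], on parallel links with interior equilibria.

With a single state, no-regret play is known to approach Wardrop equilibrium [6], [7]. With several states and no discounting, this collapse fails [7], which is what makes information design useful. Theorem 1 locates the memory length at which it fails. Public records in repeated persuasion of a single receiver are studied in [8] for Bayesian receivers, and in [9] for an exponentially weighted honesty score. To our knowledge, no threshold of the present kind has been identified before.

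Our proofs treat goodwill as capital. They draw on log-optimal investment [10], [11], on the fact that rebalancing can produce exponential growth under stationary prices [12], and on von Neumann–Gale dynamics [13]. The trade-off behind the exponent $2/3$ has precedents in queueing [14], [15].

Section II describes the model. Section III states the results, Section IV works out an example, and Section V concludes. All the proofs are in the Appendix.

We use the following notation. Let $[n]=\{1,\dots,n\}$, and let $|\cdot|$ be the Euclidean norm. For the polytope $F$ defined below, $\mathcal A$ is the space of affine functions on $F$, with the pointwise order and the norm $\|g\|=\max_F|g|$. The letter $C$ denotes a positive constant that may change from line to line.

## II. Model

### A. Non-atomic Routing Game

Consider a directed network with $n$ links and finitely many origin-destination pairs with fixed demands. Let $F\subset\mathbb R^n$ be the polytope of link flows obtained by routing the demands along paths. We assume that $F$ is not a single point. For parallel links we take unit demand, so that $F$ is the probability simplex. The state $\omega$ lies in a finite set $\Omega$ and has a prior $\mu$ with full support. The vector of latencies is $\ell_\omega(f)=(\ell_{\omega,i}(f_i))_{i\in[n]}$. The following holds throughout.

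**Assumption 1.** Every $\ell_{\omega,i}$ is non-negative, continuous and strictly increasing.

The full-information Wardrop equilibrium $w_\omega$ is the unique minimizer over $F$ of $\Phi_\omega(f)=\sum_i\int_0^{f_i}\ell_{\omega,i}(s)\,ds$. Define
$$p_\omega(f;z):=(z-f)^T\ell_\omega(f),\qquad f,z\in F.$$
This is the time saved by the routing $f$ relative to the routing $z$, at the latencies generated by $f$. We write $p_\omega(f)\in\mathcal A$ for this function of $z$. The flow $w_\omega$ is the only one satisfying $p_\omega(f)\ge0$. By strict monotonicity,
$$D_\omega(f):=-p_\omega(f;w_\omega)>0\qquad\text{for all } f\ne w_\omega. \tag{1}$$

The social cost is $J_\omega(f)=f^T\ell_\omega(f)$. A *signal* $\pi=(\pi_\omega)\in F^\Omega$ specifies the recommended flow in each state. Let
$$J(\pi)=\sum_\omega\mu(\omega)J_\omega(\pi_\omega),\qquad \bar p(\pi)=\sum_\omega\mu(\omega)p_\omega(\pi_\omega).$$
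Following [16], we call $\pi$ *coarsely obedient* if $\bar p(\pi)\ge0$. Every obedient signal has this property, and on two parallel links the two notions coincide. The full-information signal is $w=(w_\omega)$.

### B. Repeated Game Setting

Fix $\lambda\in(0,1)$ and put $\varepsilon=1-\lambda$. In round $k$, the state $\omega(k)\sim\mu$ is drawn independently of the past. The planner observes it and recommends a flow $\pi(k)\in F$. The rule for doing so is called a *policy*. It may use the whole history and private randomization.

A fraction $\theta(m(k))$ of the agents does not follow, where $m(k)$ is the current rating. The function $\theta:\mathbb R\to[0,1]$ is non-decreasing and vanishes exactly on $(-\infty,0]$. The choice in [1] is proportional to $\max\{m,0\}$. The agents who do not follow may choose routes in any non-anticipating way. We use only that the actual flow $f(k)\in F$ satisfies
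$$|f(k)-\pi(k)|\le C\,\theta(m(k)). \tag{2}$$

The planner's *goodwill* $c_k\in\mathcal A$ and the rating evolve as
$$c_{k+1}(z)=\lambda c_k(z)+\varepsilon\,(z-\pi(k))^T\ell_{\omega(k)}(f(k)),\qquad m(k)=-\min_{z\in F}c_k(z), \tag{3}$$
starting from the constant function $c_1\equiv-m(1)$. Thus $m(k)$ is the discounted regret of the recommendations against the best fixed routes, aggregated over the population.

A policy is *persistently obeyed* if $\frac1T\sum_{k\le T}E\,\theta(m(k))\to0$. It is *always obeyed* if, almost surely, $m(k)\le0$ for all $k$. It *collapses* if
$$\frac1T\sum_{k\le T}E\,|f(k)-w_{\omega(k)}|\to0 .$$
Our impossibility results assume only the weaker notion of obedience, and our constructions achieve the stronger one.

**Remark 1.** The rating in [1] compares recommendations with one exogenous deviation matrix. On two links its increment is $(\pi_1-\pi_2)(\ell_1-\ell_2)$, which can be negative away from equilibrium even when there is only one state. We compare with the best fixed routes so that the rating tests coarse obedience. Section III-C treats a rating that tests obedience itself.

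## III. Threshold Analysis and Discussion

### A. The Critical Discount Factor

We begin with a planner who uses the same signal in every round.

**Proposition 1.** For every $\lambda\in(0,1)$, if the policy $\pi(k)=\pi_{\omega(k)}$ is persistently obeyed, then $\pi=w$.

Even strict static obedience is therefore insufficient, and the planner has to adapt. Two lemmas are used to analyze adaptive policies.

**Lemma 1.** Fix a persistently obeyed policy, and let $k$ be uniform on $[T]$. Every sequence $T\to\infty$ has a subsequence along which $(c_k,\omega(k),\pi(k),f(k))$ converges in law to some $(c,\omega,f,f)$ with the following properties:

1. $c\ge0$;
2. $\omega\sim\mu$ is independent of $c$;
3. $c':=\lambda c+\varepsilon p_\omega(f)$ has the same law as $c$.

We call $(c,\omega,f)$ a *stationary limit*. Note that $Ec=Ep_\omega(f)$.

**Lemma 2.** Given $M,\delta>0$, the following holds for all sufficiently small $\eta>0$. Let $\omega\in\Omega$, $t\in(0,1]$, and $h\in\mathcal A$ with $h(w_\omega)=0$ and $\|h\|\le Mt$. Then the minimizer $f$ of $\varepsilon\Phi_\omega-\eta h$ over $F$ satisfies $\varepsilon p_\omega(f)\ge\eta(h-\delta t)$.

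Define
$$G_\omega:=\sup_{b\in\mathcal A,\ b>0}\ \sum_{\omega'}\mu(\omega')\log\frac{b(w_{\omega'})}{b(w_\omega)},\qquad G:=\sum_\omega\mu(\omega)G_\omega,\qquad\lambda^*:=e^{-G}\in[0,1]. \tag{4}$$
Our main result is the following.

**Theorem 1.** Consider any network satisfying Assumption 1.

(a) If $\lambda\le\lambda^*$, then for every $m(1)$, every persistently obeyed policy collapses.

(b) If $\lambda>\lambda^*$, then for every $m(1)<0$ there is an always obeyed policy with $\inf_kE|f(k)-w_{\omega(k)}|>0$.

**Remark 2.** With two states, (4) reduces to
$$G=\mu(\omega_1)\,\mu(\omega_2)\,d_H(w_{\omega_1},w_{\omega_2}), \tag{5}$$
where $d_H(x,x')=\sup_{b>0}\log\frac{b(x)}{b(x')}+\sup_{b>0}\log\frac{b(x')}{b(x)}$ is Hilbert's projective metric on $F$. On parallel links that are all used in both states, $d_H=\log(\max_ir_i/\min_ir_i)$, where $r_i=w_{\omega_1,i}/w_{\omega_2,i}$. The less the state moves the equilibrium, the longer the memory that information design requires.

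### B. Social Cost

In this subsection $m(1)<0$. Let $V(\lambda)$ be the infimum, over persistently obeyed policies, of
$$\limsup_{T\to\infty}\frac1T\sum_{k\le T}E\,J_{\omega(k)}(f(k)).$$
Full information is always obeyed, so $V(\lambda)\le J(w)$. By Theorem 1, equality holds for $\lambda\le\lambda^*$. To go further we add an assumption.

**Assumption 2.** The latencies are affine, $\ell_\omega(f)=A_\omega f+\alpha_\omega$ with $A_\omega$ positive diagonal, and every $w_\omega$ lies in the relative interior of $F$.

On parallel links, the second condition says that every link is used in every state.

**Theorem 2.** Under Assumption 2, $V(\lambda)<J(w)$ if and only if both of the following hold:

(i) $\lambda>\lambda^*$;

(ii) some signal $\pi$ with $J(\pi)<J(w)$ satisfies $\lambda\bar p(\pi)+\varepsilon p_\omega(\pi_\omega)\ge0$ for all $\omega$.

In that case an always obeyed policy has cost below $J(w)$. On parallel links with $A_\omega$ independent of $\omega$, condition (i) alone is necessary and sufficient.

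Condition (ii) is static. It asks for coarse obedience under each of the priors $\lambda\mu+\varepsilon\delta_\omega$, where $\delta_\omega$ is the point mass at $\omega$. Section IV shows that it does not imply (i).

We next let $\lambda\to1$. Under Assumption 2, minimizing $J$ over coarsely obedient signals is a convex problem with a unique solution $\pi^*$. Suppose $\pi^*\neq w$. By strict concavity of $p_\omega(\cdot\,;z)$, the signal $(\pi^*+w)/2$ is strictly feasible, so Lagrange multipliers exist at the vertices of $F$. Their total $\kappa\ge0$ and barycenter $y\in F$ satisfy
$$\pi^*\in\arg\min_{\pi\in F^\Omega}\,\{J(\pi)-\kappa\,\bar p(\pi;y)\},\qquad\kappa\,\bar p(\pi^*;y)=0. \tag{6}$$
Here $y$ is arbitrary if $\kappa=0$. We have $\kappa>0$ whenever the social optimum is not coarsely obedient.

**Theorem 3.** Let Assumption 2 hold. Suppose that $\pi^*\ne w$ and that every $\pi^*_\omega$ lies in the relative interior of $F$. There is a constant $C$ such that, for all $\lambda\in[3/4,1)$:

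(a) an always obeyed policy has cost at most $J(\pi^*)+C(1-\lambda)^{2/3}$;

(b) if $\kappa>0$ and $p_\omega(\pi_\omega^*;y)\ne0$ for some $\omega$, then $V(\lambda)\ge J(\pi^*)+C^{-1}(1-\lambda)^{2/3}$.

The exponent balances two losses. A reserve worth $L$ rounds of regret loses about $\varepsilon L$ per round to forgetting. Keeping that reserve positive against fluctuations of the state costs about $L^{-2}$ per round.

### C. Conditional Regret

Consider parallel links with $w_{\omega,i}>0$ for all $\omega$ and $i$. In the spirit of [5], replace (3) by
$$c_{k+1,ij}=\lambda c_{k,ij}+\varepsilon\,\pi_i(k)\big(\ell_j(k)-\ell_i(k)\big),\qquad m(k)=-\min_{i\ne j}c_{k,ij}, \tag{7}$$
where $\ell(k)=\ell_{\omega(k)}(f(k))$ and $c_{1,ij}=-m(1)$. For arrays indexed by pairs $i\ne j$, let $\|\cdot\|$ be the largest absolute entry and $\mathbf 1$ the all-ones array.

For $\zeta\in\mathbb R^n$, put $(B_\omega\zeta)_{ij}=w_{\omega,i}(\zeta_j-\zeta_i)$. Consider the linear system
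$$b_1=\mathbf 1,\qquad b_{k+1}=b_k+B_{\omega(k)}\zeta_k\ge0, \tag{8}$$
where $\zeta_k$ is chosen after observing $\omega(1),\dots,\omega(k)$. Let $\Gamma_N$ be the supremum of $E\log\|b_{N+1}\|$ over such strategies.

**Theorem 4.** In this setting, the limit $G^c=\lim_N\Gamma_N/N$ exists. Put $\lambda^c=e^{-G^c}$. Under the rating (7):

(a) if $\lambda<\lambda^c$, every persistently obeyed policy collapses;

(b) if $\lambda>\lambda^c$ and $m(1)<0$, some always obeyed policy does not collapse;

(c) $\lambda^c\ge\lambda^*$. With two states, if the ratios $r_i=w_{\omega_1,i}/w_{\omega_2,i}$ are sorted in increasing order, then
$$G^c=\mu(\omega_1)\,\mu(\omega_2)\max_{i<n}\log\frac{r_{i+1}}{r_i}.$$

With two states, conditioning the regret thus replaces the range of the numbers $\log r_i$ by their largest gap.

## IV. Example

Take two parallel links, on which the ratings (3) and (7) coincide. For $d\in(0,1)$, let $\ell_{\omega_1}(f)=(f_1,f_2+d)$ and $\ell_{\omega_2}(f)=(f_1+d,f_2)$. Identify a flow with its first coordinate, so that $w_{\omega_1}=(1+d)/2$ and $w_{\omega_2}=(1-d)/2$. By (5) and Theorem 2, the planner can beat full information if and only if
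$$\lambda>\lambda^*=\Big(\frac{1-d}{1+d}\Big)^{2\mu(\omega_1)\mu(\omega_2)}.$$
The signals $\pi_\omega=(a+w_\omega)/2$ satisfy $p_\omega(\pi_\omega;z)=\frac12\big((z-w_\omega)^2-(z-a)^2\big)$. The value $a=1/2$ gives the social optimum.

*Scenario (a): $\mu(\omega_1)=1/2$.* The social optimum is strictly obedient. Moving both equilibria slightly towards $1/2$ satisfies condition (ii) of Theorem 2 whenever $\lambda>1-d$. Yet no gain is possible until $\lambda$ exceeds the larger number $\sqrt{(1-d)/(1+d)}$.

*Scenario (b): $\mu(\omega_1)=0.6$ and $d=0.1$.* Here $\lambda^*\approx0.908$, so $\lambda=0.9$ leaves no room for information design. The static optimum has $a=1-\sqrt{0.2425}$, with $y=1$ and $\kappa=(a-\frac12)/(1-a)>0$. Both parts of Theorem 3 apply.

Scenario (b) also shows that the robustness to discounting suggested in [1] fails in general for the rating used there. The constant signal $\pi_\omega=0.51$ is obedient, but $(\pi_1-\pi_2)(\ell_1-\ell_2)>0$ in state $\omega_2$. The proof of Proposition 1, applied to that scalar rating, shows that this signal is not persistently obeyed for any $\lambda<1$.

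## V. Conclusion

When agents discount their experience, static obedience does not guarantee persistent obedience. The planner must regenerate goodwill faster than it is forgotten, and the largest possible rate of regeneration is $G$. This gives an exact threshold on general networks, at and below which only full information survives.

Several questions remain. We have not included the best-responding non-participants of [1]. Theorems 2 and 3 are limited to affine latencies, and Theorem 4 leaves the case $\lambda=\lambda^c$ open. It would also be useful to treat Markovian states and to find the leading constant in Theorem 3.

## Appendix

### A. Connection to Log-Optimal Investment

This subsection is only a guide to the proofs. Think of $c\ge0$ as a portfolio without short positions, and of $c(w_\omega)$ as its value at the prices of state $\omega$. An obeyed recommendation $f$ changes this value to
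$$c'(w_\omega)=\lambda c(w_\omega)-\varepsilon D_\omega(f). \tag{9}$$
By (1), no recommendation creates value at current prices. By Lemma 2, every small value-preserving trade can be made at a negligible relative loss. The planner is therefore an investor facing i.i.d. prices, as in [12], and $G$ is the optimal expected logarithmic return [10], [11]. Forgetting depreciates the portfolio at rate $\log(1/\lambda)$.

### B. Proof of Lemma 1

By (3), the functions $c_k$ are bounded, uniformly in $k$ and $\lambda$. Hence a weakly convergent subsequence exists. Call its limit $(c,\omega,\pi,f)$. Persistent obedience and (2) give $\pi=f$. For $\delta>0$ we have $P(m(k)>\delta)\le E\,\theta(m(k))/\theta(\delta)$, which gives $c\ge0$.

The law of $(c_k,\omega(k))$ is a product with second factor $\mu$, and so is its limit. Finally, $c_{k+1}$ is a continuous function of $(c_k,\omega(k),\pi(k),f(k))$, and for uniform $k$ the laws of $c_k$ and $c_{k+1}$ differ by at most $1/T$ in total variation. This gives the third property. ∎

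### C. Proof of Proposition 1

In a stationary limit, $f=\pi_\omega$. Fix $z\in F$, and let $a\ge0$ be the essential infimum of $c(z)$. Independence and stationarity give $a=\lambda a+\varepsilon\min_\omega p_\omega(\pi_\omega;z)$. Hence $p_\omega(\pi_\omega;z)\ge a\ge0$ for all $\omega$. Since $z$ is arbitrary, $\pi=w$. ∎

### D. Proof of Lemma 2

The first-order condition for $f$ reads $\varepsilon p_\omega(f)\ge\eta\,(h-h(f))$. Optimality of $f$ also gives
$$\varepsilon\big(\Phi_\omega(f)-\Phi_\omega(w_\omega)\big)\le\eta h(f)\le\eta M.$$
Since $w_\omega$ is the unique minimizer of $\Phi_\omega$ on a compact set, $|f-w_\omega|\to0$ as $\eta\to0$, uniformly in $\omega$, $t$ and $h$. Norms on $\mathcal A$ are equivalent, so $|h(f)|=|h(f)-h(w_\omega)|\le CMt\,|f-w_\omega|$. This is at most $\delta t$ for small $\eta$. ∎

### E. Proof of Theorem 1

*Part (a).* Since $0<\lambda\le\lambda^*$, every $G_\omega$ is finite. For $c\ge0$ put $Z(c)=\prod_{\omega'}c(w_{\omega'})^{\mu(\omega')}$. Take $b=c+\delta$ in (4) and let $\delta\downarrow0$. This gives
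$$Z(c)\le e^{G_\omega}c(w_\omega)\qquad\text{for all }\omega. \tag{10}$$
The same limit shows that if $c$ vanishes at one $w_\omega$, then it vanishes at all of them, since otherwise $G_\omega=\infty$.

Let $(c,\omega,f)$ be a stationary limit. Write $Z=Z(c)$, $Z'=Z(c')$ and $D=D_\omega(f)$. On $\{Z=0\}$, equation (9) and $c'\ge0$ force $D=0$ and $Z'=0$. On $\{Z>0\}$, apply (10) to $c'$, and use (9) and $\log(1-x)\le-x$:
$$\log\frac{Z'}{Z}\le G_\omega+\log\lambda+\log\frac{c(w_\omega)}{Z}-\frac{\varepsilon D}{\lambda c(w_\omega)}. \tag{11}$$
Given $c$, the third term on the right has mean zero. By (10) it is bounded below by a constant. Since $\mu$ has full support, it is therefore bounded above as well.

For $\delta>0$, the variable $\log\max\{Z',\delta\}-\log\max\{Z,\delta\}$ has mean zero by stationarity. It vanishes on $\{Z=0\}$. On $\{Z>0\}$ it is bounded above uniformly in $\delta$, by (11), and it tends to $\log(Z'/Z)$ as $\delta\downarrow0$. Fatou's lemma gives $E[\log(Z'/Z);Z>0]\ge0$. Taking expectations in (11),
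$$E\Big[\frac{\varepsilon D}{\lambda c(w_\omega)};\,Z>0\Big]\le(G+\log\lambda)\,P(Z>0)\le0 .$$
Thus $D=0$ almost surely, and $f=w_\omega$ by (1). This holds for every stationary limit, so the policy collapses.

*Part (b).* By (4), we can choose $\rho\in(0,1)$ and positive $b_\omega\in\mathcal A$, normalized by $b_\omega(w_\omega)=1$, such that
$$\log(\rho\lambda)+\sum_{\omega,\omega'}\mu(\omega)\mu(\omega')\log b_\omega(w_{\omega'})>0 .$$
The planner draws an auxiliary state $\omega(0)\sim\mu$ and sets
$$R_k=\rho\lambda\,b_{\omega(k-1)}(w_{\omega(k)}),\qquad t_1=1,\qquad t_{k+1}=\min\{1,R_kt_k\},$$
$$a_k=t_k\,b_{\omega(k-1)},\qquad h_k=\rho^{-1}R_kt_k\,b_{\omega(k)}-\lambda a_k .$$
The numbers $R_k$ take finitely many positive values, and $a_{k+1}\le R_kt_kb_{\omega(k)}$. Hence there are constants $M,\delta>0$ such that
$$h_k(w_{\omega(k)})=0,\qquad\|h_k\|\le Mt_k,\qquad\lambda a_k+h_k\ge a_{k+1}+2\delta t_k. \tag{12}$$

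We bound $t_k$ from below by the argument of Loynes [17]. The recursion gives
$$-\log t_{k+1}=\max_{0\le j\le k}\ \sum_{i=k-j+1}^{k}(-\log R_i). \tag{13}$$
Extend the states to a two-sided i.i.d. sequence. The right side of (13) is at most the corresponding supremum over all $j\ge0$, whose law does not depend on $k$. This supremum is almost surely finite by the ergodic theorem, because $E\log R_k>0$. So there is $\tau>0$ with
$$P(t_k\ge\tau)\ge1/2\qquad\text{for all }k. \tag{14}$$

Choose $\eta$ small enough for Lemma 2, and so that $\eta b_\omega\le c_1$ for all $\omega$. Let $\hat f_k$ be the flow that Lemma 2 associates with $h_k$. Choose $r\in(0,\frac12\operatorname{diam}F]$ such that $|f-f'|\le r$ implies $\varepsilon\|p_\omega(f)-p_\omega(f')\|\le\eta\delta\tau$ for all $\omega$.

If $t_k<\tau$, recommend $\hat f_k$. If $t_k\ge\tau$, take a point of $F$ at distance $r$ from $\hat f_k$. Of this point and $\hat f_k$, recommend the one farther from $w_{\omega(k)}$. Its distance from $w_{\omega(k)}$ is at least $r/2$.

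Suppose $c_k\ge\eta a_k$. Then round $k$ is obeyed, and Lemma 2 and (12) give
$$c_{k+1}\ge\eta(\lambda a_k+h_k-2\delta t_k)\ge\eta a_{k+1}.$$
By induction the policy is always obeyed. By (14), $E|f(k)-w_{\omega(k)}|\ge r/4$ for all $k$. ∎

### F. Proof of Theorem 2

Let $\mathcal T$ be the span of $F-F$, and put $|v|_\omega^2=v^TA_\omega v$. Since $w_\omega$ is interior, $\ell_\omega(w_\omega)$ is orthogonal to $\mathcal T$. For $f=w_\omega+v\in F$, it follows that
$$p_\omega(f;z)=(z-w_\omega)^TA_\omega v-|v|_\omega^2,\qquad J_\omega(f)=J_\omega(w_\omega)+w_\omega^TA_\omega v+|v|^2_\omega. \tag{15}$$

*Necessity.* Condition (i) follows from Theorem 1(a). For (ii), take a stationary limit with $EJ_\omega(f)<J(w)$, and set $\pi_\omega=E[f\mid\omega]$. Convexity gives $J(\pi)<J(w)$. By independence, the identity $Ec=Ep_\omega(f)$, and concavity of $p_\omega(\cdot\,;z)$,
$$0\le E[c'\mid\omega]=\lambda Ec+\varepsilon E[p_\omega(f)\mid\omega]\le\lambda\bar p(\pi)+\varepsilon p_\omega(\pi_\omega).$$

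*Sufficiency.* The trades in (12) keep goodwill positive, but they may raise the cost. We use their slack to finance side accounts which imitate $\pi$ in expectation.

If $h\in\mathcal A$ vanishes at $w_\omega$, there is a unique $v_\omega(h)\in\mathcal T$ with $h(z)=(z-w_\omega)^TA_\omega v_\omega(h)$. The map $\Lambda_\omega(h)=w_\omega^TA_\omega v_\omega(h)$ is linear. For bounded $h$ and small $\eta$, the flow in Lemma 2 is $w_\omega+(\eta/\varepsilon)v_\omega(h)$. By (15), its cost is
$$J_\omega(w_\omega)+(\eta/\varepsilon)\Lambda_\omega(h)+(\eta/\varepsilon)^2|v_\omega(h)|_\omega^2. \tag{16}$$

Take $\pi$ as in (ii), and define
$$g_\omega(z)=(z-w_\omega)^TA_\omega(\pi_\omega-w_\omega),\qquad\bar g=\sum_\omega\mu(\omega)g_\omega,\qquad d_\omega=\lambda\bar g+\varepsilon g_\omega .$$
By (15) and (ii), $d_\omega\ge0$ and $\gamma:=-\sum_\omega\mu(\omega)\Lambda_\omega(g_\omega)>0$. Also $\bar g=\sum_\omega\mu(\omega)d_\omega\ge0$.

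A non-negative affine function that vanishes at a relative interior point is zero. So $\bar g=0$ would imply $g_\omega=0$ for all $\omega$, contradicting $\gamma>0$. The same fact then gives $\bar g(w_\omega)>0$ for all $\omega$. Define linear maps on $\mathcal A$ by
$$Q_\omega a=\frac{a(w_\omega)}{\bar g(w_\omega)}\,d_\omega .$$
They preserve non-negativity and satisfy
$$(Q_\omega a-\lambda a)(w_\omega)=0,\qquad Q_\omega\bar g-\lambda\bar g=\varepsilon g_\omega,\qquad\sum_\omega\mu(\omega)Q_\omega\bar g=\bar g. \tag{17}$$

By (i), we have $t_k,a_k,h_k$ satisfying (12) and (14). Fix an integer $N$ and put $\delta'=\delta/\|\bar g\|$. After each round $j\ge1$, open an account $a^j_{j+1}=\delta't_j\bar g$. Update it by $a^j_{k+1}=Q_{\omega(k)}a^j_k$ in rounds $k=j+1,\dots,j+N$, and then discard it. With sums over $\max\{1,k-N\}\le j\le k-1$, put
$$\hat a_k=a_k+\sum_ja_k^j,\qquad\hat h_k=h_k+\sum_j\big(Q_{\omega(k)}a_k^j-\lambda a_k^j\big).$$

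Then $\hat h_k(w_{\omega(k)})=0$. The ratio $t_{k+1}/t_k$ is bounded below by a positive constant, so $\|\hat h_k\|\le M_Nt_k$ for some $M_N$. The new account is at most $\delta t_k$ and the discarded one is non-negative. Hence (12) gives
$$\lambda\hat a_k+\hat h_k\ge\hat a_{k+1}+\delta t_k.$$
Recommend the flow that Lemma 2 associates with $\hat h_k$. For small $\eta$, induction gives $c_k\ge\eta\hat a_k>0$, so the policy is always obeyed.

The account $a_k^j$ is independent of $\omega(k)$, and (17) gives $Ea_k^j=\delta'E[t_j]\,\bar g$. By (14) and (17), each open account contributes $-\delta'\varepsilon\gamma\,Et_j\le-\delta'\varepsilon\gamma\tau/2$ to $E\Lambda_{\omega(k)}(\hat h_k)$. The contribution of $h_k$ is at most a constant $C$ independent of $N$. By (16), for $k>N$,
$$EJ_{\omega(k)}(f(k))\le J(w)+\frac\eta\varepsilon\Big(C-\frac{N\delta'\varepsilon\gamma\tau}{2}\Big)+C_N\eta^2 ,$$
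where $C_N$ does not depend on $k$ or $\eta$. Choosing $N$ large and then $\eta$ small makes the right side less than $J(w)$.

*Parallel links with $A_\omega=A$.* Let $z^\circ\in F$ have entries proportional to $1/A_{ii}$. Then $Az^\circ$ is orthogonal to $\mathcal T$, so (15) gives $J_\omega(f)=J_\omega(w_\omega)-p_\omega(f;z^\circ)$. Every stationary limit therefore has cost $J(w)-Ec(z^\circ)$. For the policy of Theorem 1(b), the bound $c_k\ge\eta a_k$ and (14) keep $Ec(z^\circ)$ above a positive constant. ∎

### G. Proof of Theorem 3

In this proof, constants do not depend on $\lambda$. Put $\xi_\omega=p_\omega(\pi^*_\omega;y)$. By (6), (15) and interiority of $\pi^*_\omega$,
$$J_\omega(f)-\kappa p_\omega(f;y)=J_\omega(\pi_\omega^*)-\kappa\xi_\omega+(1+\kappa)|f-\pi^*_\omega|_\omega^2 .$$
Since $\kappa E\xi_\omega=0$, the excess cost of any stationary limit is
$$\Delta:=EJ_\omega(f)-J(\pi^*)=\kappa\,Ec(y)+(1+\kappa)\,E|f-\pi_\omega^*|^2_\omega. \tag{18}$$

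*Part (b).* Here $E\xi_\omega=0$ and $\sigma^2:=E\xi_\omega^2>0$. Let $q=c(y)/\varepsilon$ and $q'=c'(y)/\varepsilon$. Then $q'-q=\xi_\omega+X$, where $X=p_\omega(f;y)-\xi_\omega-c(y)$. Since $\Delta$ is bounded, (18) gives
$$E|X|\le C\sqrt\Delta,\qquad Eq\le\Delta/(\kappa\varepsilon). \tag{19}$$

Let $B$ bound both $|q'-q|$ and $|\xi_\omega|$, and put $L=Eq+B$. By Taylor's theorem,
$$e^{-q'/L}-e^{-q/L}\ge-\frac{e^{-q/L}}{L}(\xi_\omega+X)+\frac{e^{-(q+B)/L}}{2L^2}\big(\xi_\omega^2-2B|X|\big).$$
The left side has mean zero. The variable $\xi_\omega$ is independent of $q\ge0$, and Jensen's inequality gives $Ee^{-(q+B)/L}\ge e^{-1}$. Therefore $2(L+B)E|X|\ge\sigma^2e^{-1}$. With (19), this gives $(\Delta/\varepsilon+1)\sqrt\Delta\ge1/C$, and hence $\Delta\ge\varepsilon^{2/3}/C$.

*Part (a).* Let $\mathcal V$ be the set of vertices of $F$, and let $\mathcal V_0$ consist of those at which $\bar p(\pi^*)$ vanishes. Let $\mathcal U\subset\mathbb R^{\mathcal V_0}$ be the space of restrictions of affine functions to $\mathcal V_0$. If $\mathcal V_0$ is empty, then $\mathcal U=\{0\}$.

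*Step 1: the binding constraints can be steered.* We claim that the derivative at $\pi^*$ of $\pi\mapsto\bar p(\pi)|_{\mathcal V_0}$ maps $\mathcal T^\Omega$ onto $\mathcal U$. Otherwise some functional $g\mapsto\sum_{z\in\mathcal V_0}\beta_zg(z)$, non-zero on $\mathcal U$, annihilates its range. Put $\bar\beta=\sum_z\beta_z$ and $\bar z=\sum_z\beta_zz$. For every $\omega$, the function
$$\psi_\omega(f)=(\bar z-\bar\beta f)^T\ell_\omega(f)$$
then has zero derivative along $\mathcal T$ at $\pi_\omega^*$.

If $\bar\beta=0$, then $\bar z\in\mathcal T$ and $A_\omega\bar z$ is orthogonal to $\mathcal T$. So $\bar z=0$, and the functional vanishes on $\mathcal U$, a contradiction.

Otherwise, normalize $\bar\beta=1$. Then $\psi_\omega$ is strictly concave, is maximized over $F$ at $\pi_\omega^*$, and vanishes at $w_\omega$. Since $\pi^*\ne w$, we get $\sum_\omega\mu(\omega)\psi_\omega(\pi^*_\omega)>0$. But this sum equals $\sum_z\beta_z\bar p(\pi^*;z)=0$. The claim follows.

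By the implicit function theorem, there are $r\in(0,1]$, $\beta>0$, and a Lipschitz family of signals $\pi^u$, for $u\in\mathcal U$ with $|u|\le r$, such that $\pi^0=\pi^*$ and
$$\bar p(\pi^u)=-u\ \text{ on }\mathcal V_0,\qquad\bar p(\pi^u)\ge0\ \text{ on }\mathcal V\setminus\mathcal V_0,\qquad\beta(u):=\sum_\omega\mu(\omega)|\pi^u_\omega-w_\omega|_\omega^2\ge\beta. \tag{20}$$

*Step 2: the policy.* Put $L=\varepsilon^{-1/3}$, and let $K$ be a constant chosen below. In round $k$, let $q=c_k/\varepsilon$, $q_0=q|_{\mathcal V_0}$ and $q_{\min}=\min_Fq$. Let $u$ be the projection of $q_0/L^2$ onto the ball of radius $r$, and let $s=q_{\min}/(q_{\min}+K)$. In state $\omega$, recommend
$$f=w_\omega+s(\pi_\omega^u-w_\omega).$$
By (15),
$$p_\omega(f)=s\,p_\omega(\pi^u_\omega)+s(1-s)|\pi_\omega^u-w_\omega|^2_\omega. \tag{21}$$
Thus $\|p_\omega(f)\|\le Bs$ for a constant $B$. Take $K=\max\{4B,4B^2/\beta\}$. If $q>0$, then $Bs\le q_{\min}/4$. Since $\varepsilon\le1/4$, the next value $q'=q-\varepsilon q+p_\omega(f)$ satisfies $|q'/q-1|\le1/2$. Goodwill therefore stays positive, and the policy is always obeyed.

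*Step 3: drift bounds.* Let $E_k$ denote expectation given the history before round $k$. We have $0\le u_z\le q(z)/L^2$ on $\mathcal V_0$. So (20) and (21) give, at every vertex,
$$E_k\,p_\omega(f;z)\ge\beta s(1-s)-q(z)/L^2.$$
Let $H_1(q)=-\sum_{z\in\mathcal V}\log q(z)$. Using $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, and $\varepsilon\le L^{-2}$,
$$E_kH_1(q')-H_1(q)\le\frac C{L^2}+\sum_{z\in\mathcal V}\Big(\frac{2B^2s^2}{q(z)^2}-\frac{\beta s(1-s)}{q(z)}\Big).$$
Now $s/q(z)\le s/q_{\min}=(1-s)/K$. Each summand is therefore at most $-\beta s(1-s)/(2q(z))$. Keeping only a vertex at which $q$ is smallest,
$$E_kH_1(q')-H_1(q)\le\frac C{L^2}-\frac\beta{2K}(1-s)^2. \tag{22}$$

Next, let $H_2(q_0)$ equal $|q_0|^2/(2L^2)$ if $|q_0|\le rL^2$, and $r|q_0|-r^2L^2/2$ otherwise. Its gradient is $u$, which is $L^{-2}$-Lipschitz in $q_0$. The increments $q'-q$ are bounded because $c_k$ is, and $u^Tq_0\ge0$. Using (20), (21) and $|u|\le1$,
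$$E_kH_2(q_0')-H_2(q_0)\le-s|u|^2+C(1-s)|u|+\frac C{L^2}\le-\frac{|u|^2}2+C(1-s)^2+\frac C{L^2}. \tag{23}$$
For fixed $\lambda$, both $H_1$ and $H_2$ are bounded below along the trajectory. Summing (22), and then (23), shows that the upper limits of the time averages of $E(1-s)^2$ and $E|u|^2$ are at most $C/L^2$.

*Step 4: the cost.* We have $|f-\pi^*_\omega|\le C(1-s+|u|)$. If $\kappa>0$, then $y$ lies in the convex hull of $\mathcal V_0$, so $c_k(y)\le\varepsilon|q_0|$. When $|q_0|\le rL^2$, this bound equals $|u|/L$. Otherwise $|u|=r$, and $c_k(y)$ is bounded by a constant. In both cases $c_k(y)\le C(|u|^2+L^{-2})$. By (18) and Step 3, every stationary limit has $\Delta\le C/L^2=C\varepsilon^{2/3}$. ∎

### H. Proof of Theorem 4

Put $W_\omega(b)=\sum_{i\ne j}w_{\omega,j}b_{ij}$. On non-negative arrays, $W_\omega(b)$ is within constant factors of $\|b\|$. Also $W_\omega(B_\omega\zeta)=0$. So in (8), the ratio $\|b_{k+1}\|/\|b_k\|$ lies in a fixed compact subinterval of $(0,\infty)$.

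A continuation that is feasible from $b$ is also feasible from $\|b\|\mathbf 1$, and it then ends at a larger array. Hence $\Gamma_{N+N'}\le\Gamma_N+\Gamma_{N'}$. Since $\Gamma_N\ge0$, the limit $G^c$ exists and is finite. Randomized strategies are mixtures of deterministic ones, so they do not increase $\Gamma_N$.

*Part (a).* Lemma 1 holds for (7) with the same proof. Take a stationary limit. Using the conditional law of $f$ given $(c,\omega)$, extend it to a stationary Markov chain $(c_k)$, with $c_k\ge0$, driven by i.i.d. states. Each step satisfies
$$W_\omega(c')=\lambda W_\omega(c)-\varepsilon D_\omega(f). \tag{24}$$
It follows that $\|c'\|\le C\|c\|$, and that $f\to w_\omega$ uniformly as $c\to0$. Moreover, $c=0$ forces $f=w_\omega$ and $c'=0$. For small $c$, we have $\varepsilon(B_\omega\ell)_{ij}=(w_{\omega,i}/f_i)(c'-\lambda c)_{ij}$, where $\ell=\ell_\omega(f)$. Therefore
$$c'=\lambda c+\varepsilon B_\omega\ell+o(\|c\|)\qquad\text{uniformly as }c\to0. \tag{25}$$

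Choose $N$ and $\delta>0$ with $N\log\lambda+\Gamma_N+\log(1+2\delta)<0$. Define
$$b_k=(1+2\delta)\|c_1\|\mathbf 1+\sum_{t=1}^{k-1}\lambda^{-t}\varepsilon B_{\omega(t)}\ell(t).$$
By (25), there is $r>0$ such that $0<\|c_1\|\le r$ implies
$$b_k\ge\lambda^{1-k}c_k+\delta\|c_1\|\mathbf 1,\qquad k\le N+1.$$
Given such a $c_1$, the sequence $(b_k)$ is a scaled, possibly randomized, solution of (8). Let $X=\lambda^N\|b_{N+1}\|/\|c_1\|$. Then $X\ge\|c_{N+1}\|/\|c_1\|$, the variable $\log X$ is uniformly bounded, and $E[\log X\mid c_1]$ is at most a negative constant. Hence there are $s>0$ and $\vartheta<1$ with $E[X^s\mid c_1]\le\vartheta$.

Let $H(c)=\min\{\|c\|,r\}^s$. Then $E[H(c_{N+1})\mid c_1]\le H(c_1)$ always, with strict inequality when $0<\|c_1\|\le r$. Stationarity gives $P(0<\|c_1\|\le r)=0$.

By (24), a run of $N'$ copies of a fixed state $\omega$ brings $\|c\|$ below $r$, for some fixed $N'$. Such a run therefore ends almost surely at $c=0$. Since $0$ is absorbing,
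$$P(c_{N'+1}=0)\ge P(c_1=0)+\mu(\omega)^{N'}P(c_1\ne0).$$
By stationarity, $c=0$ almost surely. So $f=w_\omega$, and the policy collapses.

*Part (b).* Take strategies for (8) with values within $1$ of $\Gamma_N$, and let $k$ be uniform on $[N]$. Let $(b,\omega,\tilde b)$ be a subsequential limit in law of $(b_k/\|b_k\|,\ \omega(k),\ b_{k+1}/\|b_k\|)$ as $N\to\infty$. The arrays $b$ and $\tilde b$ are non-negative, $\|b\|=1$, and $\tilde b-b$ lies in the range of $B_\omega$. As in Lemma 1, $\omega\sim\mu$ is independent of $b$, and $\tilde b/\|\tilde b\|$ has the law of $b$. Telescoping gives $E\log\|\tilde b\|=G^c$.

The planner privately runs the corresponding stationary chain. It draws $b_1$ from the law of $b$. It draws $\tilde b_k$ from the conditional law given $(b_k,\omega(k))$, and sets $b_{k+1}=\tilde b_k/\|\tilde b_k\|$. Write $\tilde b_k-b_k=B_{\omega(k)}\zeta_k$, with $\zeta_k$ uniformly bounded.

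Choose $\rho\in(0,1)$ with $\log(\rho^2\lambda)+G^c>0$. Put $R_k=\rho^2\lambda\|\tilde b_k\|$, $t_1=1$ and $t_{k+1}=\min\{1,R_kt_k\}$. Extend $(R_k)$ to a two-sided stationary sequence. By Birkhoff's theorem, the backward averages of $\log R_k$ converge to a limit with positive mean. This limit is positive with positive probability, and on that event the supremum that bounds (13) is finite. Hence $\inf_kEt_k>0$.

In state $\omega$, recommend the minimizer over $F$ of $\varepsilon\Phi_\omega(f)-\eta\rho\lambda t_k\zeta_k^Tf$. For small $\eta\le-m(1)$, this flow satisfies $\phi_i:=f_i/w_{\omega,i}\in[\rho,1/\rho]$ for all $i$. In particular it is interior, so $\varepsilon(\ell_j-\ell_i)=\eta\rho\lambda t_k(\zeta_{k,j}-\zeta_{k,i})$. If $c_k\ge\eta t_kb_k$, then
$$c_{k+1,ij}\ge\eta\lambda t_k\big((1-\rho\phi_i)b_{k,ij}+\rho\phi_i\tilde b_{k,ij}\big)\ge\eta\rho^2\lambda t_k\tilde b_{k,ij}\ge\eta t_{k+1}b_{k+1,ij}.$$
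So the policy is always obeyed, and $\inf_kE\|c_k\|>0$. All latencies are equal at $w_\omega$. If the policy collapsed, (7) would therefore make the time average of $E\|c_k\|$ tend to zero, a contradiction.

*Part (c).* Given a stationary limit for (7), the function $z\mapsto\sum_{i\ne j}z_jc_{ij}$ has the three properties in Lemma 1. By the proof of Theorem 1(a), persistently obeyed policies collapse under (7) whenever $\lambda\le\lambda^*$. With part (b), this gives $\lambda^c\ge\lambda^*$.

Now take two states. Let $\varrho=\max_ir_{i+1}/r_i$. Let $\nu$ count the switches from $\omega_1$ to $\omega_2$ in $N$ rounds, so that $E\nu=(N-1)\mu(\omega_1)\mu(\omega_2)$.

For the upper bound, fix $i<n$. A step of (8) in state $\omega$ preserves
$$U_\omega=\frac{b_{i,i+1}}{w_{\omega,i}}+\frac{b_{i+1,i}}{w_{\omega,i+1}},$$
and $r_iU_{\omega_1}\le U_{\omega_2}\le r_{i+1}U_{\omega_1}$. These two entries of $b$ therefore stay below $C\varrho^\nu$, and so does every $|\zeta_{k,i+1}-\zeta_{k,i}|$. Summing over links and rounds gives $\|b_{N+1}\|\le CN\varrho^\nu$.

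For the lower bound, we may assume $\varrho=r_{i+1}/r_i>1$. Let each $\zeta_k$ be a multiple of the indicator of $\{i+1,\dots,n\}$. Let $-X$ and $Y$ be the cumulative multiples used in states $\omega_1$ and $\omega_2$, respectively. For $j\le i<j'$,
$$b_{jj'}=1+w_{\omega_2,j}(Y-r_jX),\qquad b_{j'j}=1+w_{\omega_2,j'}(r_{j'}X-Y),$$
and all other entries equal $1$. These entries are non-negative when $(X,Y)=(1,0)$, and when $0\le r_iX\le Y\le r_{i+1}X$.

In state $\omega_1$, set $X=\max\{1,Y/r_i\}$. In state $\omega_2$, set $Y=r_{i+1}X$. This strategy is feasible, and each completed excursion from $\omega_1$ to $\omega_2$ and back multiplies $X$ by $\varrho$. Since $U_{\omega_2}\ge1+(r_{i+1}-r_i)X$, we get $\log\|b_{N+1}\|\ge\nu\log\varrho-C$. The two bounds together give $G^c=\mu(\omega_1)\mu(\omega_2)\log\varrho$. ∎
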